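# Grid-Independent Penalty Errors for Uniformly Parabolic HJB Equations, and Their Failure for Rough Coefficients in Two Space Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method of Witte and Reisinger approximates a discretised Hamilton–Jacobi–Bellman (HJB) equation with error $O(1/\rho)$, where $\rho$ is the penalty parameter. Their constant may depend on the grid, although their experiments suggest that it does not. We study this question for fully implicit monotone schemes for uniformly parabolic equations with bounded periodic data.

If the data are $K$-Lipschitz in space, $K\ge1$, the error is at most $CK/\rho$ in any dimension, with $C$ independent of the step sizes and of the number of controls. For three-point schemes in one dimension, with small time steps and an $H^1$ payoff, the coefficients need no regularity at all. This result also covers the Black–Scholes scheme used in their experiments.

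In two dimensions the corresponding statement is false. There are two-control problems with fixed ellipticity bounds and $K$-Lipschitz data whose error is at least $1/50$ on all fine grids for all $\rho\le K^\gamma$, where $\gamma>0$ is an absolute constant. For merely bounded data, convergence in $\rho$ can be arbitrarily slow. The cause is an instability of linear equations in non-divergence form. In its elliptic version, two uniformly elliptic operators in $\mathbb R^3$ can have coefficients arbitrarily close in the maximum norm while their Dirichlet solutions stay a fixed distance apart.

*Key Words:* HJB Equation, Penalty Method, Grid Independence, Continuous Dependence, Non-Divergence Form

*2020 Mathematics Subject Classification:* 65M15, 35B30, 93E20

## Introduction

An implicit monotone discretisation of an HJB equation with a finite control set $\mathbb S$ leads, at each time step, to a system $\min_{s\in\mathbb S}(A_sx-b_s)=0$. Building on the treatment of American options in [4], Witte and Reisinger [17] single out a base control $s_0$ and solve instead
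$$A_{s_0}x_\rho-b_{s_0}-\rho\sum_{s\ne s_0}\max\{b_s-A_sx_\rho,0\}=0 .$$
For fixed matrices, they prove $\|x-x_\rho\|_\infty\le C/\rho$; related estimates appear in [14, 18]. To choose $\rho$ in practice, one must know how $C$ behaves under refinement and how the errors accumulate in time. For a one-dimensional pricing problem, it is reported in [17] that the convergence in $\rho$ looks the same on all grids tested. We ask when this can be proved.

For obstacle problems the penalty is a term of order zero, and error estimates are available for the differential equation itself [7, 8]. The present penalty acts on the highest-order term. It mixes each control with a fraction $1/(1+\rho)$ of $s_0$, and so moves the diffusion coefficients by $O(1/\rho)$ in the maximum norm.

Two kinds of earlier results bear on such perturbations. The continuous dependence estimates of [9] allow Lipschitz data, but concern viscosity solutions and not difference schemes. Krylov's pointwise bounds on second differences [11, 12] concern schemes, but assume data with two bounded derivatives, which option payoffs lack.

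For uniformly parabolic schemes with bounded periodic data (Assumption 1.1), we obtain the following bounds on the error accumulated over all time steps.

| Setting | Penalty error | Result |
|---|---|---|
| Any dimension, $K$-Lipschitz data | at most $CK/\rho$ | Theorem 2.2 |
| Any dimension, no regularity, mesh width $h$ | at most $C/(\rho h)$ | Corollary 2.3 |
| One dimension, three-point stencil, arbitrary coefficients, $H^1$ payoff, small time steps | at most $C/\rho$ | Theorem 3.2 |
| Two dimensions, suitable $K$-Lipschitz data, fine grids | at least $1/50$ for $\rho\le K^\gamma$ | Theorem 5.2 |

The lower bound comes from a result on linear equations (Theorem 4.4). Nadirashvili [13] and Safonov [15] used nested homogenisation to show that, in three dimensions, two smooth approximations of the same measurable coefficients can produce different limiting solutions. Their coefficients are close in measure. We show that even uniform closeness does not force the solutions to be close. We are not aware of an earlier example of this kind.

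Our construction uses repeated one-dimensional oscillations, in the manner of the staircase laminates of [1, 3]. The upper bounds use the one-sided form of Bernstein's method from [10] and a classical energy argument, which was applied to HJB schemes in [2].

### Structure of this Paper

*Section 1.* We define the scheme and its penalisation, and rewrite the latter as an HJB equation.

*Section 2.* We bound second differences along the optimally controlled chain and deduce the estimate for Lipschitz data.

*Section 3.* We treat one space dimension, including the example of [17].

*Section 4.* We construct the unstable coefficients. This section involves no grids and can be read on its own.

*Section 5.* We turn these coefficients into lower bounds for the penalty error.

## 1. Problem Formulation

Let $1/h,\,1/k\in\mathbb N$. Grid functions are defined on $h\mathbb Z^d\times\{0,k,\dots,1\}$ and are 1-periodic in each space variable. Fix a finite stencil $E=-E\subset\mathbb Z^d\setminus\{0\}$ and write
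$$\delta_tu=\frac{u(x,t+k)-u(x,t)}k,\qquad \delta_eu=\frac{u(x+he,t)-u(x,t)}h,\qquad \Delta_eu=\frac{\delta_eu+\delta_{-e}u}h .$$
We set $|\delta u|^2=\sum_{e\in E}(\delta_eu)^2$, $|\Delta u|^2=\sum_{e\in E}(\Delta_eu)^2$ and $z^\pm=\max\{\pm z,0\}$. For $s$ in a finite set $\mathbb S$, let
$$L_su=\sum_{e\in E}\Big(\tfrac12a_{s,e}\Delta_eu+b_{s,e}\delta_eu\Big)-r_su,\qquad R_s[u]=\delta_tu+L_su+f_s .$$
The coefficients and $f_s$ are grid functions. Together with the payoff $g$, they form the *data*.

**Assumption 1.1.** For some $\Lambda\ge1$,
$$\Lambda^{-1}\le a_{s,e}=a_{s,-e}\le\Lambda,\qquad 0\le r_s\le\Lambda,\qquad |b_{s,e}|,\,|f_s|,\,|g|\le\Lambda,$$
and $h\le1/(2\Lambda^2)$.

Under this assumption,
$$L_su=h^{-1}\sum_e(a_{s,e}+hb_{s,e})\,\delta_eu-r_su,\qquad a_{s,e}+hb_{s,e}\ge\frac1{2\Lambda},$$
so the scheme is monotone. Both central and upwind differences for the drift are included.

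**Problem 1.2.** Find $V$ with $V(\cdot,1)=g$ and $\max_sR_s[V]=0$ for $t<1$.

**Problem 1.3.** Let $s_0\in\mathbb S$ and $\rho>0$. Find $V_\rho$ with $V_\rho(\cdot,1)=g$ and
$$R_{s_0}[V_\rho]+\rho\sum_{s\ne s_0}R_s[V_\rho]^+=0\qquad\text{for }t<1 .$$

At each time level, these are the two systems of the introduction with $A_s=I-kL_s$.

**Lemma 1.4.** *Let $\mathcal F[u]$ be the maximum of finitely many convex combinations of the $R_s[u]$, with weights that may depend on $(x,t)$.*

*If $\mathcal F[u]\ge0\ge\mathcal F[v]$ for $t'\le t<t''$, and $u\le v$ at time $t''$, then $u\le v$ for $t'\le t\le t''$. Moreover, the problem $\mathcal F[u]=0$, $u(\cdot,1)=g$ has a unique solution, which satisfies $|u|\le\|g\|_\infty+\Lambda(1-t)$.*

*Proof.* Suppose that $u\le v$ at time $t+k$ and that $u-v$ has a positive maximum at time $t$. At the maximum point, choose a combination that is non-negative for $u$, and let $L$ be its spatial operator. Then $(\delta_t+L)(u-v)\ge0$. This contradicts $\delta_t(u-v)<0$ and $L(u-v)\le0$.

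After division by the diagonal entries, each time step is a fixed point problem for a contraction in the maximum norm. This gives existence and uniqueness. The bound follows by comparison. ∎

For $\theta\in[0,1]$, put $R_s^\theta=(1-\theta)R_s+\theta R_{s_0}$, and let $U_\theta$ solve $\max_sR_s^\theta[U_\theta]=0$ with terminal value $g$. Thus $U_0=V$.

**Lemma 1.5.** *The equation in Problem 1.3 is equivalent to*
$$\max_{I\subset\mathbb S\setminus\{s_0\}}\frac{R_{s_0}[V_\rho]+\rho\sum_{s\in I}R_s[V_\rho]}{1+\rho|I|}=0. \tag{1.1}$$
*The function $U_\theta$ is non-increasing in $\theta$, and $U_\varepsilon\le V_\rho\le V$ for $\varepsilon=1/(1+\rho)$.*

*Proof.* The left-hand side in Problem 1.3 is the maximum of the numerators in (1.1). Dividing each numerator by a positive number does not change the sign of the maximum.

The inequalities follow from Lemma 1.4. Each operator in (1.1) is a convex combination of the $R_s$, and those with $|I|\le1$ are exactly the $R_s^\varepsilon$. For $\theta'>\theta$, each $R_s^{\theta'}$ is a convex combination of $R_s^\theta$ and $R_{s_0}^\theta$. ∎

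## 2. The Penalty Error for Lipschitz Data

We call the data *$K$-Lipschitz* if each of them has Lipschitz constant at most $K$ as a function of $x\in h\mathbb Z^d$. No regularity in time is required. In this section, $K\ge1$, and $c,C>0$ denote constants that depend only on $\Lambda$ and $E$.

### 2.1. An Estimate for Second Differences

Fix $\theta$ and write $U=U_\theta$. The data of the operators $R_s^\theta$ satisfy Assumption 1.1, and they are $K$-Lipschitz if the original data are.

At each $(x,t)$, choose a control $s$ with $R_s^\theta[U]=0$, and denote the data of $R_s^\theta$ by $a_e,b_e,r,f$. Define the linear operator
$$\mathcal Lu=\delta_tu+\sum_e\Big(\tfrac12a_e\Delta_eu+b_e\delta_eu\Big)=\delta_tu+h^{-1}\sum_ew_e\delta_eu,\qquad w_e\ge\frac1{2\Lambda}.$$
Let $GF$ be the solution of $\mathcal Lu=-F$, $u(\cdot,1)=0$. By the argument of Lemma 1.4, $G$ is a positive linear operator. Also $G1=1-t\le1$.

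**Lemma 2.1.** *If the data are $K$-Lipschitz, then $G\big(|\delta U|^2+|\Delta U|^2\big)\le CK^2$.*

*Proof.* We have $|U|\le2\Lambda$ and $\mathcal LU=rU-f$. Expanding the square gives
$$\mathcal L(U^2)\ge2U\mathcal LU+\sum_ew_e(\delta_eU)^2\ge c|\delta U|^2-C. \tag{2.1}$$
We claim that there is a grid function $P\ge0$ with $P(\cdot,1)\le CK^2$ and
$$\mathcal LP\ge c|\Delta U|^2-CK^2(1+|\delta U|^2). \tag{2.2}$$

Put $q_e=-\delta_eU$, $p_e=q_e^+$ and $X^2=\sum_{e,e'}(\delta_{e'}p_e)^2$. Since $p_e(x)=(\delta_eU(x))^-$ and $p_{-e}(x+he)=(\delta_eU(x))^+$, we have
$$\Delta_eU=\delta_{-e}p_e+\delta_ep_{-e},\qquad\text{and hence}\qquad|\Delta U|\le2X. \tag{2.3}$$

For real numbers $z,\bar z$,
$$(\bar z^+)^2-(z^+)^2-2z^+(\bar z-z)=(\bar z^+-z^+)^2+2z^+\bar z^- .$$
We apply this identity to every difference in $\mathcal L$ and drop the non-negative remainder that comes from $\delta_t$. The result is
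$$\mathcal L(p_e^2)\ge2p_e\mathcal Lq_e+\frac1{2\Lambda}\sum_{e'}\Big((\delta_{e'}p_e)^2+\frac2{h^2}\,p_e\,q_e^-(x+he')\Big). \tag{2.4}$$

Consider a point $(x,t)$ with $q_e>0$. Let $s$ be the control chosen there, and let $y=x+he$. Then $R_s^\theta[U]$ vanishes at $x$ and is non-positive at $y$. Subtract these two relations and replace the data at $y$ by those at $x$, which changes each of them by at most $CKh$. After division by $h$,
$$\mathcal Lq_e(x)\ge r\,q_e(x)-CK\big(1+|\delta U(y)|+|\Delta U(y)|\big).$$
The term $rq_e$ is non-negative. To return from $y$ to $x$, we use
$$\delta_{e'}U(y)=\delta_{e'}U(x)-h\,\delta_{e'}q_e(x),\qquad \Delta_{e'}U(y)=\Delta_{e'}U(x)-\delta_{e'}q_e(x)-\delta_{-e'}q_e(x),$$
together with $|\delta_{e'}q_e|\le|\delta_{e'}p_e|+h^{-1}q_e^-(x+he')$, which holds because $q_e(x)>0$. With (2.3), we obtain
$$\mathcal Lq_e\ge-C_1K\Big(1+|\delta U|+X+h^{-1}\sum_{e'}q_e^-(x+he')\Big) \tag{2.5}$$
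for a constant $C_1=C_1(\Lambda,E)$. We distinguish two cases.

(i) Suppose that $C_1Kh\le1/(2\Lambda)$. When (2.5) is inserted in (2.4), the terms containing $q_e^-$ have a non-negative sum. Where $q_e\le0$, the term $2p_e\mathcal Lq_e$ vanishes. Since $p_e\le|\delta U|$, the function $P=\sum_ep_e^2$ therefore satisfies
$$\mathcal LP\ge\frac{X^2}{2\Lambda}-CK|\delta U|\,(1+|\delta U|+X).$$
Young's inequality and (2.3) give (2.2). Since $g$ is $K$-Lipschitz, $P(\cdot,1)\le CK^2$.

(ii) Otherwise $|\Delta U|\le2|\delta U|/h\le CK|\delta U|$, and (2.2) holds with $P=0$.

This proves the claim. By (2.1) and (2.2), for $C_2$ large enough, $W=P+C_2K^2U^2$ satisfies
$$W\ge0,\qquad W(\cdot,1)\le CK^2,\qquad \mathcal LW\ge c\big(|\delta U|^2+|\Delta U|^2\big)-CK^2 .$$
The function $W+G\mathcal LW$ is annihilated by $\mathcal L$, so it is at most $\max W(\cdot,1)$. Hence $G\mathcal LW\le CK^2$, and the lemma follows. ∎

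### 2.2. The Error Estimate

**Theorem 2.2.** *Let Assumption 1.1 hold, and let the data be $K$-Lipschitz with $K\ge1$. Then*
$$0\le V-V_\rho\le\frac{CK}{1+\rho},$$
*where $C$ depends only on $\Lambda$ and $E$.*

*Proof.* Let $0\le\theta<\theta'\le1$ and $Y=U_\theta-U_{\theta'}\ge0$. Take $s$, $\mathcal L$ and $G$ as above, for the parameter $\theta$. We have
$$R_s^\theta=R_s^{\theta'}+(\theta'-\theta)(R_s-R_{s_0}),$$
and $R_s-R_{s_0}$ contains no time difference. Since $R_s^\theta[U_\theta]=0$ and $R_s^{\theta'}[U_{\theta'}]\le0$,
$$\mathcal LY\ge(\mathcal L-r)Y=-R_s^\theta[U_{\theta'}]\ge-C(\theta'-\theta)\big(1+|\delta U_{\theta'}|+|\Delta U_{\theta'}|\big).$$
Therefore
$$0\le\frac{U_\theta-U_{\theta'}}{\theta'-\theta}\le C\,G\big(1+|\delta U_{\theta'}|+|\Delta U_{\theta'}|\big). \tag{2.6}$$

The right-hand side is at most $C/h^2$, so $\theta\mapsto U_\theta$ is Lipschitz on any fixed grid. Now let $\theta'\downarrow\theta$ in (2.6). Lemma 2.1 and the inequality $(GF)^2\le G1\cdot G(F^2)$ give $|dU_\theta/d\theta|\le CK$ for almost every $\theta$. Integrate over $[0,1/(1+\rho)]$ and apply Lemma 1.5. ∎

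Every grid function bounded by $\Lambda$ is $2\Lambda/h$-Lipschitz. This gives a bound that needs no regularity.

**Corollary 2.3.** *Under Assumption 1.1 alone, $0\le V-V_\rho\le C/(\rho h)$.*

## 3. The Penalty Error in One Space Dimension

Let $d=1$, $E=\{\pm1\}$ and $\Delta=\Delta_1$. We consider
$$L_su=\omega^2a_s\Delta u+\omega\,(b_{s,1}\delta_1u+b_{s,-1}\delta_{-1}u)-r_su \tag{3.1}$$
in two settings.

- **(P)** $\omega\equiv1$, and we are in the periodic setting of Section 1.
- **(BS)** $\omega(x)=x$ on $\{0,h,\dots,1\}$. The payoff and the solutions vanish at $0$ and $1$, the equations hold at the interior nodes, and $f_s=0$. The coefficients obey the bounds of Assumption 1.1, and $\omega a_s+hb_{s,\pm1}\ge0$ at the interior nodes.

The last condition makes the scheme monotone, so Lemmas 1.4 and 1.5 hold in case (BS) with the same proofs.

Let $\langle u,v\rangle=h\sum uv$, summed over one period or over the interior nodes, and let $\|\cdot\|$ be the associated norm. The discrete $H^1$ norm is given by $\|u\|_1^2=\langle u,u-\Delta u\rangle$. In both settings,
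$$\|u\|_\infty\le2\|u\|_1,\qquad\|u/\omega\|\le2\|u\|_1 . \tag{3.2}$$
In case (BS), the second bound is Hardy's inequality [6, Theorem 326], because $u(ih)/(ih)$ is the mean of the first $i$ difference quotients of $u$. In this section, $C$ depends only on $\Lambda$.

**Lemma 3.1.** *There is $k_0=k_0(\Lambda)>0$ with the following property. Let $k\le k_0$, and let $\delta_tu+Lu+\omega F=0$, where $L$ has the form (3.1) and obeys the same bounds. Then*
$$\max_t\|u\|_1^2+k\sum_{t<1}\|\omega\Delta u\|^2\le C\Big(\|u(\cdot,1)\|_1^2+k\sum_{t<1}\|F\|^2\Big).$$

*Proof.* Write $-\delta_tu=\omega(a\,\omega\Delta u+Y)$. By (3.2), $\|Y\|\le C\|u\|_1+\|F\|$. Taking the inner product with $u-\Delta u$ and using $\omega\le1$, we get
$$\frac{\|u(t)\|_1^2-\|u(t+k)\|_1^2}{2k}\le\langle a\,\omega\Delta u+Y,\ \omega u-\omega\Delta u\rangle\le-\frac{\|\omega\Delta u\|^2}{2\Lambda}+C\|u\|_1^2+C\|F\|^2 .$$
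For $4Ck\le1$, the discrete Gronwall inequality completes the proof. ∎

**Theorem 3.2.** *In cases (P) and (BS), for $k\le k_0(\Lambda)$ and with no regularity assumption on the coefficients,*
$$0\le V-V_\rho\le\frac{C\,(1+\|g\|_1)}{1+\rho}.$$

*Proof.* Choose $s=s(x,t)$ with $R_s[V]=0$. Lemma 3.1, applied to $V$, gives
$$k\sum_{t<1}\big(\|V\|_1^2+\|\omega\Delta V\|^2\big)\le C(1+\|g\|_1^2). \tag{3.3}$$

Let $\varepsilon=1/(1+\rho)$. With the same choice of $s$, let $W$ solve the linear equation $R_s^\varepsilon[W]=0$ with terminal value $g$. It is a subsolution of (1.1), so $W\le V_\rho\le V$.

The difference $u=V-W$ vanishes at $t=1$ and satisfies the equation of Lemma 3.1 with
$$L=(1-\varepsilon)L_s+\varepsilon L_{s_0},\qquad\omega F=\varepsilon\,(R_s-R_{s_0})[V].$$
By (3.2), $\|F\|\le C\varepsilon(1+\|V\|_1+\|\omega\Delta V\|)$. Lemma 3.1, (3.3) and (3.2) now give $\|u\|_\infty\le C\varepsilon(1+\|g\|_1)$. ∎

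**Remark 3.3.** After rescaling the asset price, the borrowing and lending example of [17] is case (BS) with $a_s=\sigma^2/2$ and $b_{s,\pm1}=\pm(r-q)/2$. Monotonicity holds if $\sigma^2\ge|r-q|$, which is true for the parameters used there. The butterfly payoff is Lipschitz, so $\|g\|_1$ is bounded uniformly in $h$. Theorem 3.2 thus proves, for $k\le k_0$, the grid independence observed in [17].

## 4. An Instability of Equations in Non-Divergence Form

We work in $\mathbb R^3$ and treat elliptic and parabolic operators together. Fix $(o_1,o_2,o_3)=(2,2,2)$ or $(2,2,1)$, and put
$$Du=(\partial_1^{o_1}u,\ \partial_2^{o_2}u,\ \partial_3^{o_3}u).$$
Inequalities between vectors, and the parts $H^\pm$ of a vector $H$, are understood componentwise. We write $\mathbf 1=(1,1,1)$, $\mathbf e_i$ for the unit vectors, and $|\cdot|$ for the Euclidean norm.

Let $\mathcal C$ be the open cone of vectors $H$ that have one entry above $\|H\|_\infty/17$ and one below $-\|H\|_\infty/17$. For $H\in\mathcal C$, define
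$$\mathbf a(H)=\mathbf 1+(\mathbf 1\cdot H)^+\frac{H^-}{|H^-|^2}+(\mathbf 1\cdot H)^-\frac{H^+}{|H^+|^2}.$$
Then $\mathbf a(H)\cdot H=0$ and $\mathbf a(H)\in[1,35]^3$. The map $\mathbf a$ commutes with permutations and is unchanged when $H$ is multiplied by a non-zero scalar. Its local Lipschitz constant is bounded on $\mathcal C\cap\{|H|\ge1\}$.

We call a vector $a$ *admissible for $H$* if $\|a-\mathbf a(H)\|_\infty\le\frac12$. Admissible vectors lie in $[\frac12,36]^3$. Since $550>2\cdot36\cdot7$, they satisfy
$$a\cdot N\ge0\qquad\text{whenever}\quad N\ge-7\cdot\mathbf 1\ \text{ and }\ \max_jN_j\ge1100. \tag{4.1}$$

### 4.1. The Refinement Step

The construction alternates between multiples of permutations of the two vectors
$$H^{\rm I}=(1,-1,\tfrac14),\qquad H^{\rm II}=(1,-1,4).$$
It tracks a field $H$ and the amount by which a second function fails to be a subsolution. One cycle multiplies $H$ by $4$, but multiplies this deficit by less than $3.6$. Changing the coefficients by $\eta$ gains $\eta|H|$, so after $n$ cycles a change of order $0.9^n$ removes the deficit.

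Fix a smooth 1-periodic function $\kappa$ with mean zero, and a number $\delta\in(0,\frac1{10})$, such that
$$\kappa\ge-0.01\ \text{ everywhere},\qquad \kappa\ge10^4\ \text{ within distance }3\delta\text{ of }\mathbb Z .$$
Such a function exists if $\delta$ is small enough. For $\zeta\in\mathbb R^3$, write $\vec\kappa(\zeta)=(\kappa(\zeta_1),\kappa(\zeta_2),\kappa(\zeta_3))$. For a smooth periodic function $w$ with mean zero, let $I_jw$ be a periodic $o_j$-fold primitive of $w$.

A *cell of size $\ell$* is a closed box $Q$ whose $j$-th side has length $\ell^{2/o_j}$. It carries affine coordinates $\xi\in[0,1]^3$. The *depth* of a point of $Q$ is $\min_j\min\{\xi_j,1-\xi_j\}$, and the *core* of $Q$ is the set of points of depth at least $\delta$. For $\Phi$ compactly supported in $(0,1)^3$, we put $\Phi_Q=\ell^2\Phi(\xi)$ on $Q$ and $\Phi_Q=0$ elsewhere. Then $D\Phi_Q=(D\Phi)(\xi)$ on $Q$.

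Given smooth functions $\varphi$ and $\psi$, set
$$H=H^{\rm I}+D\varphi,\qquad Z=D\psi-\tfrac1{40}\mathbf 1 .$$
We shall maintain the condition
$$H\in\mathcal C\quad\text{and}\quad|H|\ge1\qquad\text{everywhere}. \tag{4.2}$$

**Definition 4.1.** A point is *settled* if, for some $|\tau|\le\frac12$, we have $a\cdot(Z-\tau H)\ge0$ there for every $a$ that is admissible for $H$.

Let $J\in\{\rm I,II\}$, $|\alpha|\ge1$ and $\beta>0$. A cell is *active of type $J$ with parameters $(\alpha,\beta,\tau)$* if the following hold on its core, where $N=(Z-\tau H)/\beta$:

- $H$ is constant and equals a permutation of $\alpha H^J$;
- $N\ge-\mathbf 1$;
- $\max_jN_j\ge2000$ at all points of depth at most $3\delta$.

**Lemma 4.2.** *There are a number $\lambda\in(0,\delta)$ and a finite set of smooth functions, compactly supported at depth greater than $\delta$ in the unit cube, with the following property.*

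*Let (4.2) hold, and let $Q$ be an active cell of size $\ell$ with parameters $(\alpha,\beta,\tau)$, where $|\tau|\le\frac12$. For suitable $\Phi,\Psi$ from the finite set, add $\alpha\Phi_Q$ to $\varphi$ and $\tau\alpha\Phi_Q+\beta\Psi_Q$ to $\psi$. Then (4.2) still holds. Moreover, the core of $Q$ contains non-overlapping active cells of size $\lambda\ell$, and each of its points is either settled or lies in the core of one of them.*

*The new cells are of the other type. Their parameters are*
$$(\pm\alpha,\ 1.01\beta,\ \tau)\ \text{ if $Q$ has type I},\qquad\Big(4\alpha,\ 3.51\beta,\ \tau+\frac{5\beta}{8\alpha}\Big)\ \text{ if $Q$ has type II}.$$

*Proof.* Relabel the coordinates, together with their orders $o_j$, so that $H=\alpha H^J$ on the core. There are finitely many types and relabellings, so one small $\lambda$ will serve for all of them.

Choose a direction $i$, a number $\nu$ and a periodic step function as follows. The step function is constant between consecutive integers.

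| Type | $i$ | $\nu$ | Values over one period |
|---|---|---|---|
| I | $3$ | $0$ | $15/4$ on 17 intervals, $-17/4$ on 15 intervals |
| II | $2$ | $5/3$ | $-3$ on 1 interval, $3/4$ on 4 intervals |

Both step functions have mean zero. Let $w$ be the mollification of the step function by a non-negative kernel supported in $(-\delta,\delta)$. Let $0\le\chi\le1$ be a smooth cut-off, compactly supported at depth greater than $\delta$ and equal to $1$ at depth at least $2\delta$.

With $\zeta_j=\xi_j/\lambda^{2/o_j}$, put
$$\Phi=\lambda^2\chi\,(I_iw)(\zeta_i),\qquad\Psi=\nu\Phi+\lambda^2\chi\sum_j(I_j\kappa)(\zeta_j).$$
By the product rule,
$$D\Phi=\chi\,w(\zeta_i)\mathbf e_i+O(\lambda),\qquad D\Psi=\chi\big(\nu w(\zeta_i)\mathbf e_i+\vec\kappa(\zeta)\big)+O(\lambda), \tag{4.3}$$
and the error terms vanish at depth greater than $2\delta$. On the core, the update replaces $H$ by $\alpha(H^J+D\Phi)$ and $N$ by $N+D\Psi$.

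*Condition (4.2).* The new $H/\alpha$ lies within $O(\lambda)$ of one of the segments
$$\{(1,-1,z):|z|\le4\},\qquad\{(1,-z,4):\tfrac14\le z\le4\}.$$
These are compact subsets of the open set $\mathcal C\cap\{|H|>1\}$. Hence (4.2) is preserved if $\lambda$ is small.

*Core points of depth at most $3\delta$.* Since $\nu w\ge-5$, (4.3) gives $D\Psi\ge-6\cdot\mathbf 1$ for small $\lambda$. The new $N$ is thus at least $-7\cdot\mathbf 1$ and has an entry of at least $1994$. By (4.1), these points are settled.

*The remaining points.* Each of them lies in a subcell $Q'=\{\zeta\in z+[0,1]^3\}$, $z\in\mathbb Z^3$, that is contained in the set of depth greater than $2\delta$. Such a subcell has size $\lambda\ell$, and on it
$$H=\alpha\big(H^J+w(\zeta_i)\mathbf e_i\big),\qquad N\ge-\mathbf 1+\nu w(\zeta_i)\mathbf e_i+\vec\kappa(\zeta).$$
Outside the core of $Q'$, some entry of $\vec\kappa$ is at least $10^4$, so the point is settled by (4.1). On the core of $Q'$, the function $w$ equals one of its two step values. There are three cases.

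(i) *Type I.* Here $H=\alpha(1,-1,\pm4)$, which is a permutation of $\pm\alpha H^{\rm II}$. Also $N\ge-\mathbf 1+\vec\kappa$.

(ii) *Type II and $w=3/4$.* Here $H=\alpha(1,-\frac14,4)$, so $\mathbf a(H)=(1,20,1)$. Also $N\ge(-1.01,\ 0.24,\ -1.01)$. For every admissible $a$,
$$a\cdot N\ge19.5\cdot0.24-3\cdot1.01>0,$$
so these points are settled.

(iii) *Type II and $w=-3$.* Here $H=\alpha(1,-4,4)$, which is a permutation of $4\alpha H^{\rm I}$. Also
$$N-\frac58\,\frac H\alpha\ \ge\ (-1,-6,-1)-\tfrac58(1,-4,4)+\vec\kappa\ \ge\ -\tfrac72\mathbf 1+\vec\kappa .$$

Put $m=1$ in case (i) and $m=\frac72$ in case (iii). With the parameters $\beta',\tau'$ given in the statement, we have shown that
$$\frac{Z-\tau'H}{\beta'}\ge\frac{-m\mathbf 1+\vec\kappa(\zeta)}{m+0.01}$$
on the core of $Q'$. The right-hand side is at least $-\mathbf 1$. At depth at most $3\delta$ in $Q'$, it has an entry of at least $(10^4-3.5)/3.51>2000$. Hence $Q'$ is active. ∎

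### 4.2. The Unstable Coefficients

**Proposition 4.3.** *There is an absolute constant $p>0$ such that, for all $\mu>0$ and $\eta\in(0,\frac12]$, there are smooth $\mathbb Z^3$-periodic functions $\varphi,\tilde\varphi$ with the following properties.*

1. *$|\varphi|,|\tilde\varphi|\le\mu$, and their derivatives of order at most three are bounded by $C_\mu\eta^{-p}$, where $C_\mu$ depends only on $\mu$.*
2. *$H=H^{\rm I}+D\varphi$ satisfies (4.2).*
3. *The fields $a_\theta=\mathbf a(H)+\theta H/|H|$, $|\theta|\le\frac12$, take values in $[\frac12,36]^3$, are $C_\mu\eta^{-p}$-Lipschitz, and satisfy*
$$a_\theta\cdot(H^{\rm I}+D\varphi)=\theta|H|,\qquad a_\eta\cdot(H^{\rm I}+D\tilde\varphi)\ge\tfrac1{40}\,a_\eta\cdot\mathbf 1 . \tag{4.4}$$

*Proof.* Start with $\varphi=0$ and $\psi(y)=\frac1{20}\sum_j(I_j\kappa)(y_j)$, so that $Z=\frac1{20}(\vec\kappa-\frac12\mathbf 1)$. The unit cubes of the integer lattice are active of type I with parameters $(1,\frac1{20},0)$. By (4.1), all points outside their cores are settled.

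Apply Lemma 4.2 to all these cells, periodically, then to all the new cells, and so on. Each step changes the functions only inside the cores of the current cells. Thus, in every generation, all points outside the current cores are settled.

Since $1.01\cdot3.51<3.6$, the cells of generation $2j$ have
$$|\alpha|=4^j,\qquad \beta/|\alpha|\le0.9^j/20 .$$
It follows that $|\tau|\le\frac58\cdot\frac{1.01}{20}\sum_{j\ge0}0.9^j<\frac12$ throughout, so the lemma remains applicable.

Let $n$ be the least integer with $12\cdot0.9^n\le\eta$, and stop at generation $2n$. In the cores of the last cells, every admissible $a$ satisfies
$$a\cdot(Z-\tau H)\ge-108\beta\ge-6\cdot0.9^n|\alpha|\ge-\tfrac\eta2|H| .$$
At settled points, the left-hand side is non-negative for a suitable $\tau$. The vector $a_\eta$ is admissible and $a_\eta\cdot H=\eta|H|$. Therefore, at every point,
$$a_\eta\cdot(H+Z)=(1+\tau)\eta|H|+a_\eta\cdot(Z-\tau H)\ge0 .$$
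This is the inequality in (4.4), with $\tilde\varphi=\varphi+\psi$. The identity in (4.4) holds because $\mathbf a(H)\cdot H=0$.

In generation $j$, the cells have size $\lambda^j$, and $\beta\le|\alpha|\le2^j$. The terms added to refine them have disjoint supports. They are bounded by $C(2\lambda^2)^j$, and their derivatives of order at most three are bounded by $C(2\lambda^{-4})^j$. Hence $\varphi$ and $\tilde\varphi$ are bounded independently of $n$, and their derivatives of order at most three are bounded by
$$C(2\lambda^{-4})^{2n}\le C\eta^{-p}$$
for a suitable absolute constant $p$.

Finally, replace each of the two functions $u$ by $\ell^2u\big((y_j/\ell^{2/o_j})_j\big)$, where $1/\ell$ is a large integer that depends only on $\mu$. This preserves periodicity, (4.2) and (4.4), and it gives property 1. The Lipschitz bound for $a_\theta$ follows from properties 1 and 2. ∎

**Theorem 4.4.** *For every $\eta\in(0,\frac12]$, there are Lipschitz functions $a,a':\mathbb R^3\to[\frac12,36]^3$ with $|a-a'|\le\eta$ everywhere and with the following property. Let $v$ and $u$ solve*
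$$\sum_{j=1}^3a_j\,\partial_j^2v=0,\qquad\sum_{j=1}^3a'_j\,\partial_j^2u=0$$
*in the unit ball, both with boundary values $q(y)=\frac12y_1^2-\frac12y_2^2+\frac18y_3^2$. Then $u(0)-v(0)\ge1/100$.*

*Proof.* Use Proposition 4.3 with orders $(2,2,2)$ and $\mu=1/2000$. Let $a$ and $a'$ be the fields $a_\theta$ with $\theta=0$ and $\theta=\eta$. Uniformly elliptic Dirichlet problems on a ball with Hölder coefficients and smooth boundary values have unique classical solutions [5, Theorem 6.14], so $u$ and $v$ are well defined.

Note that $Dq=H^{\rm I}$. By (4.4), $q+\varphi$ solves the first equation, and the maximum principle gives $v(0)\le2\mu$. Again by (4.4),
$$q+\tilde\varphi-\mu+\tfrac1{80}(1-|y|^2)$$
is a subsolution of the second equation, and it is at most $q$ on the boundary. Hence $u(0)\ge\frac1{80}-2\mu$. The difference is at least $\frac1{80}-4\mu>\frac1{100}$. ∎

**Remark 4.5.** No such example exists in a disc. There, the $H^2$ estimate for measurable coefficients [16] and Aleksandrov's maximum principle [5, Theorem 9.1] give $\|u-v\|_\infty\le C\|a-a'\|_\infty$ for quadratic boundary values.

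## 5. Lower Bounds in Two Space Dimensions

We return to Section 1 with $d=2$, the five-point stencil and $\mathbb S=\{0,1\}$. Apply Proposition 4.3 with orders $(2,2,1)$ and $y=(x_1,x_2,t)$. Define
$$c^0=\frac{a_{-1/2}}{(a_{-1/2})_3},\qquad c^1=\frac{a_\eta}{(a_\eta)_3},$$
so that both vectors have third entry $1$. Let
$$L_s=c_1^s\,\Delta_{(1,0)}+c_2^s\,\Delta_{(0,1)},\qquad f_s=c^s\cdot H^{\rm I},\qquad g=0. \tag{5.1}$$
These data do not depend on the grid. They obey the bounds of Assumption 1.1 with $\Lambda=100$, and they are $C_\mu\eta^{-p}$-Lipschitz after $C_\mu$ is enlarged. Enlarging it once more, Taylor's formula gives
$$\big|R_s[u]-c^s\cdot(H^{\rm I}+Du)\big|\le C_\mu\eta^{-p}(h+k)\qquad\text{for }u=\varphi,\tilde\varphi. \tag{5.2}$$

**Lemma 5.1.** *Let Assumption 1.1 hold, and suppose that $L_s$ and $f_s$ are given by (5.1) at the time levels $t'\le t<t''$. Let $s_0=0$, and assume that*
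$$\rho\le\frac1{144\eta},\qquad C_\mu\eta^{-p}(h+k)\le\mu,\qquad|V|,\,|V_\rho|\le m\ \text{ at time }t''.$$
*Then, at every node at time $t'$,*
$$V-V_\rho\ge\frac{t''-t'}{40}-6\mu-2m .$$

*Proof.* By (4.4), $c^0\cdot H\le-|H|/72$ and $c^1\cdot H\le2\eta|H|$. Hence both $c^0\cdot H$ and $(c^0+\rho c^1)\cdot H$ are non-positive. By (5.2), the function $\varphi+m+\mu+\mu(t''-t)$ is a supersolution of (1.1). It dominates $V_\rho$ at time $t''$, so Lemma 1.4 gives $V_\rho\le m+3\mu$ at time $t'$.

By (4.4) and (5.2), $R_1[\tilde\varphi]\ge\frac1{40}-\mu$. Thus $\tilde\varphi-m-\mu+(\frac1{40}-\mu)(t''-t)$ is a subsolution of Problem 1.2 that lies below $V$ at time $t''$. Hence $V\ge(t''-t')/40-m-3\mu$ at time $t'$. ∎

**Theorem 5.2.** *There are absolute constants $\gamma>0$ and $K_0$ with the following property. For every $K\ge K_0$, there is a problem with $d=2$, the five-point stencil, $\mathbb S=\{0,1\}$, $\Lambda=100$ and grid-independent $K$-Lipschitz data such that, for $s_0=0$,*
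$$V(x,0)-V_\rho(x,0)\ge\frac1{50}\qquad\text{for all }x,$$
*whenever $h,k\le1/K$ and $\rho\le K^\gamma$.*

*Proof.* Take $\gamma=1/(2p)$, $\eta=K^{-\gamma}/144$ and $\mu=1/2000$ in (5.1). Then $C_\mu\eta^{-p}=C\sqrt K$. For large $K$, the data are therefore $K$-Lipschitz, and $h,k\le1/K$ implies the conditions on the grid in Assumption 1.1 and Lemma 5.1. Apply the lemma with $t'=0$, $t''=1$ and $m=0$. ∎

In particular, the factor $K$ in Theorem 2.2 cannot be replaced by anything of order $o(K^\gamma)$. Taking $K=1/h$ and $k\le h$ shows that, in the worst case over rough data, $\rho$ must exceed $h^{-\gamma}$ before the error can fall below $1/50$. By Corollary 2.3, $\rho h\to\infty$ is always sufficient for convergence. The same examples work for $d>2$, with data that do not depend on the additional variables.

The examples can also be combined into a single problem.

**Corollary 5.3.** *Let $\Omega(\rho)>0$ tend to zero as $\rho\to\infty$. There is a two-control problem with $d=2$, the five-point stencil and $\Lambda=100$, whose data depend neither on the grid nor on $\rho$, such that*
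$$\liminf_{h,k\to0}\ \min_x\big(V(x,0)-V_\rho(x,0)\big)\ge\Omega(\rho)$$
*for all sufficiently large $\rho$ and for either choice of the base control.*

*Proof.* Let $\epsilon_j=10^{-6j}$ for $j\ge0$. Choose $1\le\rho_0<\rho_1<\dots$, tending to infinity, such that $\Omega(\rho)\le\epsilon_{j+2}/50$ for $\rho\ge\rho_j$. Take $g=0$. On the time interval $[1-\epsilon_j,\,1-\epsilon_{j+1})$, use (5.1) with $\eta=1/(144\rho_j)$ and $\mu=\epsilon_j/2000$. Exchange the names of the two controls when $j$ is odd.

Suppose that $\rho\le\rho_j$ and that the base control plays the role of control $0$ on the $j$-th interval. Let $t'$ and $t''$ be the first time levels not below $1-\epsilon_j$ and $1-\epsilon_{j+1}$, respectively. By Lemma 1.4, we may take $m=100\,\epsilon_{j+1}=10^{-4}\epsilon_j$ in Lemma 5.1. On all sufficiently fine grids, this gives $V-V_\rho\ge\epsilon_j/50$ at time $t'$.

Since $r_s=0$, the function $V_\rho+\epsilon_j/50$ is a subsolution of Problem 1.2. The same bound therefore holds at time $0$.

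Now let $\rho\in[\rho_{j-1},\rho_j]$. The argument applies to one of the intervals $j$ and $j+1$, so the error is at least $\epsilon_{j+1}/50\ge\Omega(\rho)$. ∎

## 6. Conclusion

For the uniformly parabolic periodic schemes considered here, the penalty method is first-order accurate uniformly in the grid whenever the data are Lipschitz in space. In particular, kinks in the payoff do no harm in any dimension. For three-point schemes in one dimension with small time steps, including the scheme of [17], the coefficients may be arbitrarily rough.

From two space dimensions onwards, ellipticity and boundedness alone give no grid-independent rate. In the worst case the penalty parameter must grow like a power of the Lipschitz constant of the data. We have shown that this power lies between some $\gamma>0$ and $1$, but we have not determined it. Degenerate equations other than case (BS) are not covered.
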